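# Optimal Rates for Binary and Gap Oracle Gossip with Predetermined Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanzely, Konečný, Loizou, Richtárik and Grishchenko proved an $O(1/\sqrt k)$ bound for randomized gossip in which two neighbours learn only which of their values is larger, and asked whether a sublinear rate is unavoidable. We settle this for predetermined stepsizes. Fix non-constant initial values on a connected graph with at least three nodes, $m$ edges and edge connectivity $\kappa$. The smallest expected error attainable in a prescribed number $k$ of iterations is
$$\exp\Big(-(1+o(1))\sqrt{\gamma\,k\log k}\Big),\qquad \gamma=-\log(1-\kappa/m).$$
If one stepsize sequence must serve every $k$, the expected errors are never summable, although $O(1/k)$ is attainable. For their three-answer gap oracle with predetermined tolerances, the optimal worst-case rate over bounded inputs is the same stretched exponential, and a single sequence attains it for all $k$.

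## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge3$ nodes and $m$ edges, in which node $i$ holds a private number $c_i$. In the average consensus problem, the nodes must approach the mean $\bar c$ by communicating along edges. Standard randomized gossip [2] repeatedly samples an edge and averages the two values on it. It converges linearly, but each exchange discloses both values.

Hanzely et al. [9] proposed two weaker exchanges. With the *Binary Oracle*, the endpoints learn which value is larger, and an amount $\lambda_t$ moves from the larger to the smaller. With the *$\epsilon$-Gap Oracle*, the amount $\epsilon/2$ moves if the values differ by at least $\epsilon$, and otherwise nothing happens.

For the Binary Oracle they obtain the rate $O(1/\sqrt k)$ with stepsizes fixed in advance [9, Theorem 6]. They obtain a linear rate with stepsizes computed from all the current values [9, Theorem 7]. They leave open whether the sublinear rate can be improved without such information, and the question is repeated in [12]. We determine how far predetermined stepsizes can take both oracles, including the leading constant in the exponent.

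### 1.1 Background

*Consensus with coarse information.* Quantized gossip at a fixed resolution is studied in [3, 10]. In synchronous networks, one-bit messages allow linear convergence when the nodes keep encoders and decoders with memory [11]. Zhang, You and Başar [15] use only signs of differences for distributed optimization and obtain the rate $O(\log k/\sqrt k)$. Edge connectivity enters their work through a penalty parameter.

*Subgradient methods on sharp functions.* Binary Oracle gossip is the stochastic subgradient method for $\frac1m\sum_{(i,j)\in\mathcal E}|x_i-x_j|$. On sharp functions such as this one, geometric stepsizes make the deterministic subgradient method converge linearly [8]. A linear rate in expectation for a restarted stochastic method was claimed in [14], and the claim was later withdrawn; see [13].

The best applicable guarantees we know are those of Xu, Lin and Yang [13]. Their method reaches accuracy $\varepsilon$ with probability $1-\delta$ in $O(\Lambda\log(1/\varepsilon))$ iterations, where
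$$\Lambda=\log\big(\log(1/\varepsilon)/\delta\big).$$
This gives expected error $\exp(-\Omega(\sqrt k))$. Davis, Drusvyatskiy and Charisopoulos [5] obtain the same complexity under weaker assumptions. Both results modify the iteration, using averaging, shrinking balls, proximal terms or ensembles. We borrow from this literature the idea of halving the stepsize in stages.

*Related techniques.* Our potential function compares partial sums of the values with a strictly concave function of the number of terms. Castronuovo, Dennunzio and Margara [4] use this device for one-bit counting in dynamic networks. It is also related to the trapping permutohedra of chip-firing [6] and to the perceptron cycling theorem [1]. Our lower bounds use events on which the method makes no progress. Events of this kind appear, for example, in [7].

### 1.2 Main Contributions

A schedule is *predetermined* if it is fixed before any edge is sampled. Unless stated otherwise, the graph is fixed and asymptotic notation may depend on it. Let $\kappa$ be the least number of edges whose removal disconnects $\mathcal G$, and put
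$$\gamma=-\log(1-\kappa/m).$$

**Binary Oracle, known horizon.** The optimal expected error is $\exp(-(1+o(1))\sqrt{\gamma k\log k})$. The lower bound holds even for stepsizes tuned to the graph and to the non-constant initial values. The matching schedule uses only $k$, $n$, $\gamma$ and a bound on the initial error. A schedule depending on $k$ alone attains the same order in the exponent. We also find the sharp complexity in probability for $\delta\le1/(2m)$, provided $\delta$ is not extremely small. It is below the bound of [5, 13] by a factor of order $\log\Lambda$.

**Binary Oracle, unknown horizon.** No single predetermined sequence gives the $k$-th iterate expected error $O(k^{-1-\eta})$ with $\eta>0$. The rate $O(1/k)$ is attainable.

**Gap Oracle.** We allow predetermined, time-varying tolerances and take the worst case over bounded inputs. For a known horizon, the third answer leaves the leading term of the exponent unchanged. However, it removes the need to know the horizon. Using $r$ tolerances at once multiplies the exponent by $\sqrt r$.

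| Oracle | Predetermined schedule | Best expected error at iteration $k$ | Theorem |
|---|---|---|---|
| Binary | may depend on $k$ | $\exp(-(1+o(1))\sqrt{\gamma k\log k})$ | 6 |
| Binary | one for all $k$ | $O(1/k)$ attainable, never summable | 8 |
| Gap, $r$ tolerances, worst bounded input | either kind | $\exp(-(1+o(1))\sqrt{r\gamma k\log k})$ | 10 |

*Table 1: Rates on a fixed connected graph with $n\ge3$.*

The lower bounds concern the iterates themselves, not estimates computed from them afterwards. We make no formal privacy claims.

### 1.3 Measures of Success

Write $z^t=x^t-\bar c\mathbf 1$ and $z(S)=\sum_{i\in S}z_i$. Every update preserves the sum of the values, so $z^t(\mathcal V)=0$. We measure the error by
$$N_t=\max_{S\subseteq\mathcal V}z^t(S)=\max_{S\subseteq\mathcal V}|z^t(S)|=\tfrac12\|z^t\|_1 .$$
Moving an amount $\mu$ along an edge changes $N_t$ by at most $\mu$. The next lemma relates $N_t$ to two measures used in [9]: the mean edge difference $L_t=\frac1m\sum_{(i,j)\in\mathcal E}|x_i^t-x_j^t|$ and the dual suboptimality $\frac12\|z^t\|_2^2$.

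**Lemma 1.** *We have $\frac{2}{nm}N_t\le L_t\le 2N_t$ and $\frac2{\sqrt n}N_t\le\|z^t\|_2\le2N_t$.*

We therefore study $\mathbb E[N_k^q]$ for a fixed $q\ge1$. The cases $q=1$ and $q=2$ cover the two measures.

### 1.4 Outline

Section 2 develops three lemmas common to both oracles. Section 3 states the algorithms and their optimal rates, and Section 4 concludes. Proofs omitted from the text are in the Appendix.

## 2 Cut Analysis of Gossip with Weak Oracles

The edges $e_0,e_1,\dots$ are independent and uniform. Let $\partial S$ be the set of edges with exactly one endpoint in $S$. A minimum cut is missed by $t$ given iterations with probability $e^{-\gamma t}$. Since $1\le\kappa\le 2m/n$, we have $\kappa<m$ and $n^{-2}\le\gamma\le\log3$.

### 2.1 Progress at a Fixed Stepsize

**Definition 2.** Let $d$ be the absolute difference of the values on the sampled edge. An iteration is a *$\lambda$-step* if an endpoint of maximal value sends an amount $\mu$ to the other endpoint, where $0\le\mu\le\lambda+d/2$, and $\mu\ge\lambda$ whenever $d\ge2\lambda$. A *cover* is a block of consecutive iterations whose edges form a connected spanning subgraph.

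A $\lambda$-step may overshoot and increase the error. The following deterministic lemma shows that these increases do not accumulate. Throughout, $B=n^2/2$.

**Lemma 3.** *If iterations $t_0,\dots,t_1-1$ are $\lambda$-steps and contain $J\ge0$ disjoint covers, then*
$$N_{t_1}\le (N_{t_0}-J\lambda)_++B\lambda .$$

*Proof.* Define
$$f(S)=z(S)-2\lambda|S|(n-|S|),\qquad \Psi=\max_Sf(S).$$
Then $f(\emptyset)=f(\mathcal V)=0$ and $N-B\lambda\le\Psi\le N$. A step along an edge outside $\partial S$ leaves $f(S)$ unchanged.

Suppose the sampled edge joins $i\in S$ to $j\notin S$. The function $s\mapsto s(n-s)$ has second difference $-2$, so
$$f(S)=\frac{f(S\setminus\{i\})+f(S\cup\{j\})}2+\frac{z_i-z_j}2-2\lambda\le\Psi+\frac{z_i-z_j}2-2\lambda .$$
Let $f'(S)$ be the value after the step. There are three cases.

- If $i$ receives, then $f'(S)\le\Psi-d/2-2\lambda+\mu\le\Psi-\lambda$.
- If $i$ sends and $d<2\lambda$, then $f'(S)\le f(S)\le\Psi-\lambda$.
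- If $i$ sends and $d\ge2\lambda$, then $f'(S)\le f(S)-\lambda\le\Psi-\lambda$.

Hence $\Psi$ never increases. A cover meets $\partial S$ for every nonempty proper $S$, so it reduces $\Psi$ to at most $(\Psi-\lambda)_+$. Applying this $J$ times proves the claim. ∎

### 2.2 Counting Covers

For an integer $J\ge1$ and a real $A\ge0$, let
$$T(J,A)=\Big\lceil\gamma^{-1}\big(nJ+(\sqrt A+\sqrt J)^2\big)\Big\rceil .$$

**Lemma 4.** *A fixed block of at least $T(J,A)$ iterations contains $J$ disjoint covers with probability at least $1-e^{-A}$.*

When $nJ=o(A)$, we have $T(J,A)=(1+o(1))A/\gamma$. To first order, this is the time needed merely to sample one edge of a minimum cut with the same confidence. This is why our upper and lower bounds have the same constant.

### 2.3 Neglected Scales

A short list of stepsizes cannot have many entries near every scale. Consider at most $K$ positive numbers $a_i$, where $K\ge1$, and an integer $h\ge1$. For each integer $u\ge0$ put
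$$I_u=\{i:\ 2^{-u-h}<a_i\le2^{-u}\}.$$
Call $u$ *light* if the numbers $a_i\le2^{-u-h}$ have sum at most $2^{-u}/4$. Finally, let
$$\Phi(K)=\sqrt{q\gamma K\log(256K/\gamma)}+q\sqrt{\gamma K}.$$

**Lemma 5.**

*(i) We have $\sum_u|I_u|\le hK$, and at most $8K2^{-h}$ integers $u\ge 0$ are not light.*

*(ii) If $h=\lceil\log_2(8\sqrt{K/\gamma})\rceil$, then some light $u$ satisfies $2^{-qu}e^{-\gamma|I_u|}\ge e^{-\Phi(K)}$.*

## 3 Optimal Rates for Private Gossip Algorithms

### 3.1 Gossip via the Binary Oracle

> **Algorithm 1** (Binary Oracle gossip [9])
>
> **Input:** $x^0=c$ and positive stepsizes $\lambda_0,\lambda_1,\dots$
>
> For $t=0,1,\dots$:
> 1. Sample an edge $e_t$ uniformly.
> 2. Move $\lambda_t$ from the endpoint with the larger value to the other endpoint. Break ties by a fixed orientation of the edge.

**Theorem 6.** *Fix $q\ge1$ and run Algorithm 1 with predetermined stepsizes.*

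*(i) For every non-constant $c$, every $k\ge1$ and every choice of stepsizes,*
$$\mathbb E[N_k^q]\ \ge\ \frac1m\Big(\frac{N_0}{8k}\Big)^q e^{-\Phi(k)}.$$

*(ii) For $R>0$, there are stepsizes depending only on $k,R,q,n,\gamma$ such that every $c$ with $N_0\le R$ satisfies*
$$\mathbb E[N_k^q]\le R^q\exp\Big(-(1-o(1))\sqrt{q\gamma k\log k}\Big).$$
*The term $o(1)$ tends to zero uniformly over graphs as $\log k/\log n\to\infty$.*

*(iii) There are stepsizes depending only on $k$ such that $\mathbb E[N_k^q]\le\exp(-\Omega(\sqrt{k\log k}))$ for every fixed graph and every fixed $c$.*

The bound in (i) decreases with $k$, so it also applies to the best iterate. By Lemma 1, the success measure of [9, Theorem 6] satisfies
$$\inf_{\lambda_0,\dots,\lambda_{k-1}}\ \min_{t\le k}\ \mathbb E[L_t]=\exp\Big(-(1+o(1))\sqrt{\gamma k\log k}\Big)$$
for every fixed non-constant $c$.

Algebraic connectivity does not enter this formula. The cycle and the complete graph both have $\kappa/m=2/n$, so they share the same leading term.

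The order of the exponent has an informal explanation. A schedule that passes through $D$ binary scales spends about $k/D$ iterations on each. An error left at one scale can still be repaired during the next $\log_2(k/D)$ scales. It survives if a minimum cut is missed for that long, which has probability about $\exp(-\gamma\frac kD\log_2\frac kD)$. Balancing this against $2^{-D}$ gives $D\asymp\sqrt{k\log k}$.

The obstruction persists if we ask only for success with a given probability. Let $K(\varepsilon,\delta)$ be the least $k$ for which some predetermined stepsizes give $\mathbb P(N_k>\varepsilon N_0)\le\delta$.

**Theorem 7.** *Fix the graph and a non-constant $c$. Let $\varepsilon\to0$ and $0<\delta=\delta(\varepsilon)\le1/(2m)$. Put $\Lambda=\log(\log(1/\varepsilon)/\delta)$ and assume $\log\Lambda=o(\log(1/\varepsilon))$. Then*
$$K(\varepsilon,\delta)=(1+o(1))\,\frac{\Lambda\,\log(1/\varepsilon)}{\gamma\log\Lambda}.$$

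Even for fixed $\delta\le 1/(2m)$, this grows faster than $\log(1/\varepsilon)$.

The schedules above depend on the stopping time. This dependence is essential if every iterate is to be accurate.

**Theorem 8.**

*(i) For every $c$ and every infinite predetermined sequence of positive stepsizes, Algorithm 1 satisfies $\sum_{k}\mathbb E[N_k]=\infty$.*

*(ii) For a fixed graph and $R>0$, one predetermined sequence gives $\mathbb E[N_k]=O(R/k)$ for all $c$ with $N_0\le R$.*

The lower bounds do need the stepsizes to be predetermined. Global knowledge of the edges sampled so far restores linear convergence, with no knowledge of the current values.

**Proposition 9.** *For a fixed graph and $R>0$, there is a rule choosing $\lambda_t$ from $e_0,\dots,e_{t-1}$ such that $\mathbb E[N_k]\le Re^{-\Omega(k)}$ for all $c$ with $N_0\le R$.*

### 3.2 Gossip via the Gap Oracle

With a constant tolerance, the gap method stops once all neighbouring values are close. To reach consensus we let the tolerance vary, and we allow several tolerances at a time.

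> **Algorithm 2** (Gap Oracle gossip with $r$ levels)
>
> **Input:** $x^0=c$ and menus $M_0,M_1,\dots$, each a set of at most $r$ positive numbers.
>
> For $t=0,1,\dots$:
> 1. Sample an edge $e_t=(i,j)$ uniformly.
> 2. Find the largest $\lambda\in M_t$ with $2\lambda\le|x_i^t-x_j^t|$, and move it from the larger value to the smaller. If there is none, do nothing.

The oracle has at most $2r+1$ answers. The choice $M_t=\{\epsilon/2\}$ is the $\epsilon$-Gap method of [9]. Iteration $t$ is a $\lambda$-step for every $\lambda\in M_t$. The two new values lie between the old ones and have the same sum, so neither $N_t$ nor $\max_ix^t_i-\min_ix_i^t$ ever increases.

**Theorem 10.** *Fix the graph, an integer $r\ge1$, and reals $q\ge1$ and $R>0$. Run Algorithm 2 with predetermined menus.*

*(i) For every $k\ge1$ and every choice of menus, some $c$ with $N_0\le R$ satisfies*
$$\mathbb E[N_k^q]\ge(3R/4)^qe^{-\Phi(rk)}.$$

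*(ii) There is one infinite sequence of menus, depending only on $R,r,q,n,\gamma$, such that as $k\to\infty$,*
$$\sup_{c:\,N_0\le R}\mathbb E[N_k^q]\le R^q\exp\Big(-(1-o(1))\sqrt{qr\gamma k\log k}\Big).$$

The two bounds match to first order in the exponent. For $r=1$ they give the rate of Theorem 6, now at all $k$ simultaneously. Theorem 8 rules this out for the Binary Oracle. The reason for the difference is that a gap schedule can return to large stepsizes without destroying the accuracy already reached.

## 4 Conclusion

With predetermined stepsizes and a known horizon, the $O(1/\sqrt k)$ guarantee for Binary Oracle gossip improves to $\exp(-(1+o(1))\sqrt{\gamma k\log k})$ on each fixed graph, and no further. The Gap Oracle has the same optimal worst-case rate and attains it without knowing the horizon. We have not determined the second-order term of the exponent, or the optimal error when $k$ is polynomial in $n$.

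## Appendix A. Proofs for Section 1

### A.1 Proof of Lemma 1

The second claim is $\|z\|_2\le\|z\|_1\le\sqrt n\|z\|_2$. For the first, every edge difference is at most $\|z\|_1=2N$. A path from a largest to a smallest coordinate gives
$$mL\ge\max_iz_i-\min_iz_i\ge\|z\|_\infty\ge2N/n,$$
where the middle inequality uses $z(\mathcal V)=0$. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 4

Starting at the beginning of the block, split the edge sequence greedily into covers. Their lengths $\tau_1,\tau_2,\dots$ are independent and identically distributed. There are fewer than $2^{n-1}$ cuts, each with at least $\kappa$ edges. Hence $\mathbb P(\tau_1>t)\le2^{n-1}e^{-\gamma t}$ for integers $t\ge0$. For real $y\ge0$ this gives
$$\mathbb P(\gamma\tau_1-n>y)\le2^{n-1}e^{\gamma}e^{-n-y}\le e^{-y},$$
because $e^\gamma\le3$ and $n\ge3$. Comparison with an exponential variable shows that, for $0\le\theta<1$,
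$$\mathbb E\big[e^{\theta(\gamma\tau_1-n)}\big]\le\frac1{1-\theta}\le e^{\theta/(1-\theta)}.$$
Take $y=(\sqrt A+\sqrt J)^2$ and $\theta=1-\sqrt{J/y}$. Since $\gamma T(J,A)-nJ\ge y$, Markov's inequality yields
$$\mathbb P\big(\tau_1+\dots+\tau_J>T(J,A)\big)\le\exp\Big(-\theta y+\frac{J\theta}{1-\theta}\Big)=e^{-(\sqrt y-\sqrt J)^2}=e^{-A}.\qquad∎$$

### B.2 Proof of Lemma 5

(i) Each index belongs to at most $h$ of the sets $I_u$. Summing a geometric series for each $i$ gives
$$\sum_{u\ge0}\ \sum_{i:\,2^ua_i\le2^{-h}}2^ua_i\le K2^{1-h}.$$
Every $u$ that is not light contributes more than $1/4$ to the left side.

(ii) Here at most $\sqrt{\gamma K}$ integers are not light, and $2h\log2\le\log(256K/\gamma)$. Put $W=\sqrt{2\gamma hK/(q\log2)}$ and consider the $\lceil W\rceil$ smallest light integers. Their mean is at most $W/2+\sqrt{\gamma K}$. The mean of $|I_u|$ over them is at most $hK/W$. So one of them satisfies
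$$qu\log2+\gamma|I_u|\le\frac{qW\log 2}2+\frac{\gamma hK}W+q\sqrt{\gamma K}=\sqrt{2q\gamma hK\log2}+q\sqrt{\gamma K}\le\Phi(K).\qquad∎$$

## Appendix C. Proofs for Section 3

Both algorithms commute with a common rescaling of the values and stepsizes, so we take $R=1$ wherever $R$ appears. Fix a set $S_*$ with $|\partial S_*|=\kappa$.

### C.1 Proof of Theorem 6(i)

Fix one edge in $\partial S_*$ and one outside it. Let $e_t^*$ be the first of these if $|z^t(S_*)|<\lambda_t/2$, and the second otherwise. Then $e_t^*$ is determined by the past, and
$$e_t=e_t^*\quad\Longrightarrow\quad|z^{t+1}(S_*)|\ge\lambda_t/2. \tag{1}$$

Rescale so that $N_0=2k$. If $\lambda_t\le1$ for all $t<k$, then $N_k\ge N_0/2$ surely, and the claim holds.

Otherwise, for each integer $u\ge0$ let $t_u$ be the last $t<k$ with $\lambda_t>2^{-u}$. Apply the definitions of Section 2.3 to $\lambda_0,\dots,\lambda_{k-1}$, and define the event
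$$F_u=\{e_{t_u}=e^*_{t_u}\}\cap\{e_t\notin\partial S_*\text{ for all }t\in I_u\text{ with }t>t_u\}.$$

**Lemma 11.** *For any $h\ge 1$ we have $\mathbb P(F_u)\ge e^{-\gamma|I_u|}/m$. If $u$ is light, then $N_k>2^{-u}/4$ on $F_u$.*

*Proof.* Given the past, the first requirement has probability $1/m$ and each of the others has probability $e^{-\gamma}$.

By (1), on $F_u$ we have $|z^{t_u+1}(S_*)|>2^{-u}/2$. All later stepsizes are at most $2^{-u}$. Those indexed by $I_u$ do not change $z(S_*)$, and the rest have sum at most $2^{-u}/4$. ∎

Choose $h$ and $u$ by Lemma 5(ii) with $K=k$. Then $\mathbb E[N_k^q]\ge4^{-q}e^{-\Phi(k)}/m$. Since $N_0/(8k)=1/4$, this is the claim. ∎

### C.2 Proof of Theorem 6(ii) and (iii)

A *descent* is a run of Algorithm 1 with $N_0\le1$, divided into stages $s=1,2,\dots$, where stage $s$ uses stepsize $2^{-s}$. Call $s$ *settled* if $N\le B2^{-s}$ at the end of stage $s$. The index $0$, which refers to the initial state, is settled. Lemma 3 with $J=0$ shows that
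$$\text{after a settled index }s,\text{ always }\ N\le B2^{-s}+\sum_{s'>s}B2^{-s'}\le n^22^{-s}. \tag{2}$$

For an integer $h\ge1$ put $J_h=n^22^h$. Call a stage *bad* if it does not contain $J_h$ disjoint covers. Stages of predetermined lengths are bad independently of one another.

**Lemma 12.** *Let $s$ be the last settled index of a descent with $\sigma$ stages. The final error is at most $n^22^{-s}$. Moreover, either $s\ge\sigma-h$ or the stages $s+1,\dots,s+h$ are all bad.*

*Proof.* The first claim is (2). Suppose that $s<\sigma-h$ and that some stage $s'\in(s,s+h]$ is not bad. It starts with $N\le n^22^{-s}\le J_h2^{-s'}$. By Lemma 3, $s'$ is settled, a contradiction. ∎

**Part (ii).** For an integer $D\ge2$ put
$$h=\Big\lfloor\log_2\frac{D}{n^3\log^2D}\Big\rfloor,$$
and consider only those $D$ with $h\ge1$. Use $\sigma=D+h$ stages. Give stage $s$ the length $T(J_h,A_s)$, where
$$A_s=\frac{q(\sigma-s)\log2}{h}.$$
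For $0\le s<D$ we have $A_{s+1}+\dots+A_{s+h}\ge q(D-s)\log2$. Lemmas 4 and 12 therefore bound the final error by
$$\mathbb E[N^q]\le n^{2q}\Big(2^{-qD}+\sum_{s=0}^{D-1}2^{-qs}2^{-q(D-s)}\Big)=n^{2q}(D+1)2^{-qD}. \tag{3}$$
Choose the largest $D$ whose schedule fits into $k$ iterations, and add any spare iterations to the last stage. The bound (3) remains valid.

It remains to estimate $D$. As $\log D/\log n\to\infty$, we have
$$h=(1+o(1))\log_2D,\qquad nJ_h\le \frac D{\log^2D},\qquad A_s=O\Big(\frac D{\log D}\Big).$$
Hence $\gamma T(J_h,A_s)=A_s+o(D/\log D)$ uniformly in $s$. The total length is therefore
$$(1+o(1))\frac{q(D\log2)^2}{2\gamma\log D}. \tag{4}$$

Fix $\eta\in(0,1)$ and try $D=\lfloor(1-\eta)\sqrt{\gamma k(\log k)/q}\,/\log2\rfloor$. Since $n^{-2}\le\gamma\le\log3$ and $\log n=o(\log k)$, we have $\log D=(\frac12+o(1))\log k$. So (4) equals $((1-\eta)^2+o(1))k$, and this $D$ eventually fits.

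As $\eta$ is arbitrary, the chosen $D$ satisfies $qD\log2\ge(1-o(1))\sqrt{q\gamma k\log k}$. The prefactor in (3) is $e^{o(D)}$, which proves (ii).

**Part (iii).** Use $\sigma=\lfloor\sqrt{k\log k}\rfloor$ stages of length $\lfloor k/\sigma\rfloor$, adding the spare iterations to the last one. In stage $s$ use stepsize $k2^{-s}$. Once $k\ge N_0$, this is a descent rescaled by $k$.

For the analysis take $h=\lfloor\frac14\log_2k\rfloor$ and $A=\frac\gamma2\sqrt{k/\log k}$. Then $nJ_h=o(A)$, so $T(J_h,A)\le\lfloor k/\sigma\rfloor$ for large $k$. Lemmas 4 and 12 give
$$\mathbb E[N_k^q]\le(kn^2)^q\big(2^{-q(\sigma-h)}+\sigma e^{-hA}\big)=\exp\big(-\Omega(\sqrt{k\log k})\big).\qquad∎$$

### C.3 Proof of Theorem 7

Put $\ell=\log_2(1/\varepsilon)$. Then $\Lambda\to\infty$ and $\log\Lambda=o(\ell)$. The claimed complexity is $(1+o(1))\ell\Lambda/(\gamma\log_2\Lambda)$.

**Upper bound.** Rescale so that $N_0=1$. Let
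$$D=\lceil\ell+2\log_2n\rceil,\qquad h=\lfloor\log_2(\Lambda/\log^2\Lambda)\rfloor,\qquad A=h^{-1}\log(D/\delta).$$
Run a descent with $D+h$ stages, each of length $T(J_h,A)$. By Lemmas 4 and 12, the final error exceeds $n^22^{-D}\le\varepsilon$ with probability at most $De^{-hA}=\delta$.

We have $\log(D/\delta)=\Lambda+O(1)$, $nJ_h=o(A)$ and $h=(1+o(1))\log_2\Lambda=o(\ell)$. The total length is therefore $(1+o(1))\ell\Lambda/(\gamma\log_2\Lambda)$.

**Lower bound.** Fix $\eta\in(0,1)$, and call the event $N_k>\varepsilon N_0$ *failure*. Suppose that, for arbitrarily small $\varepsilon$, some schedule of length
$$k\le(1-\eta)\frac{\ell\Lambda}{\gamma\log_2\Lambda}$$
fails with probability at most $\delta$. Clearly $k\ge1$. Rescale so that $N_0=2k$. Some stepsize exceeds $1$, since otherwise $N_k\ge N_0/2$ surely. Use the notation of Section C.1 with $h=\lceil\log_2\Lambda\rceil$.

Call an integer $u$ *weak* if it is light and
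$$0\le u\le\ell-\log_2(8k),\qquad\gamma|I_u|\le(1-\eta/2)\Lambda .$$
For weak $u$ we have $2^{-u}/4\ge\varepsilon N_0$, so $F_u$ implies failure by Lemma 11.

*There are many weak integers.* The permitted range contains $(1-o(1))\ell$ integers, because $\log k=o(\ell)$. By Lemma 5(i), at most $8k/\Lambda=o(\ell)$ of them are not light. The number that violate the bound on $|I_u|$ is at most
$$\frac{\gamma hk}{(1-\eta/2)\Lambda}\le(1+o(1))\frac{1-\eta}{1-\eta/2}\,\ell\le(1+o(1))(1-\eta/2)\ell .$$
For small $\varepsilon$, at least $\eta\ell/3$ integers are therefore weak.

*Every weak $u$ has $\lambda_{t_u}\le2^{2h-u}$.* Suppose not. By (1), with probability at least $1/m$ we have $|z^{t_u+1}(S_*)|>2^{-u}\Lambda^2/2$. The stepsizes after $t_u$ have sum at most
$$2^{-u}\big(|I_u|+\tfrac14\big)\le2^{-u}\big(\Lambda/\gamma+\tfrac14\big).$$
For large $\Lambda$ this leaves $N_k>2^{-u}/4$. Failure then has probability at least $1/m>\delta$, a contradiction.

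*Well-separated weak integers give independent events.* For weak $u$, the event $F_u$ imposes requirements only at iterations whose stepsize lies in $(2^{-u-h},2^{2h-u}]$. Choose at least $\eta\ell/(9h)$ weak integers in one residue class modulo $3h$. Their events impose requirements at disjoint deterministic sets of iterations.

Each requirement has a constant conditional probability given the past, either $1/m$ or $e^{-\gamma}$. All these requirements are therefore mutually independent, and so are the chosen events $F_u$.

Since $\ell e^{-\Lambda}\ge\delta$, the probability that none of the chosen events occurs is at most
$$\exp\Big(-\frac{\eta\ell}{9hm}e^{-(1-\eta/2)\Lambda}\Big)\le\exp\Big(-\frac{\eta e^{\eta\Lambda/2}}{9hm}\,\delta\Big)\le e^{-2\delta}<1-\delta$$
for large $\Lambda$. This contradicts the assumed failure probability. ∎

### C.4 Proofs of Theorem 8 and Proposition 9

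**Theorem 8(i).** We always have $\lambda_t=\frac12\|z^{t+1}-z^t\|_1\le N_t+N_{t+1}$. If $\sum_k\mathbb E[N_k]$ were finite, then $\sum_t\lambda_t$ would be finite too. Choose $t_1\ge1$ with $\sum_{t\ge t_1}\lambda_t\le\lambda_0/4$.

With positive probability, $e_0=e_0^*$ and $e_t\notin\partial S_*$ for $1\le t<t_1$. On this event, (1) gives $N_k\ge\lambda_0/4$ for all $k\ge1$. This contradicts the finiteness of the sum. ∎

**Theorem 8(ii).** Run an infinite descent in which stage $s$ has length $T(n^22^s,s)=O(2^s)$. By (2), $N\le n^2$ at all times. By Lemmas 3 and 4, each $s\ge1$ is settled with probability at least $1-e^{-s}$. For $k$ in stage $s+1$, (2) then gives $\mathbb E[N_k]\le n^2(2^{-s}+e^{-s})$. Since $k=O(2^s)$, this is $O(1/k)$. ∎

**Proposition 9.** Run a descent in which each stage ends as soon as it contains $n^2$ disjoint covers. If $s-1$ is settled, then stage $s$ starts with $N\le n^22^{-s}$, so $s$ is settled by Lemma 3. Thus every completed stage is settled.

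By Lemma 4, the first $s$ stages are complete after $T(n^2s,s)=O(s)$ iterations with probability at least $1-e^{-s}$. From that time on, (2) gives $\mathbb E[N_k]\le n^2(2^{-s}+e^{-s})$. ∎

### C.5 Proof of Theorem 10(i)

List the entries of $M_0,\dots,M_{k-1}$ with multiplicity, and choose $h$ and $u$ by Lemma 5(ii) with $K=rk$. Set
$$c_i=\begin{cases}2^{-u}/|S_*|,&i\in S_*,\\-2^{-u}/(n-|S_*|),&i\notin S_*.\end{cases}$$
Then $N_0=z^0(S_*)=2^{-u}\le1$. The range of the values never exceeds $2^{1-u}$, so no entry larger than $2^{-u}$ is ever used.

With probability at least $e^{-\gamma|I_u|}$, the cut $\partial S_*$ is missed at every iteration whose menu has an entry indexed by $I_u$. Because $u$ is light, the total amount that crosses the cut is then at most $2^{-u}/4$. Hence
$$\mathbb E[N_k^q]\ge(3/4)^q\,2^{-qu}e^{-\gamma|I_u|}\ge(3/4)^qe^{-\Phi(rk)}.\qquad∎$$

### C.6 Proof of Theorem 10(ii)

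Say that time $t$ has *depth* $D$ if, for every $c$ with $N_0\le1$,
$$\mathbb P(N_t>B2^{-s})\le2^{-q(D-s)}\qquad\text{for all integers }s\ge0 .$$
This inequality is automatic for $s\ge D$. It is also automatic for $s=0$, since $N_t\le1$. Time $0$ has depth $0$. As $N_t$ never increases, a depth once reached is kept.

Splitting according to the dyadic size of $N_t/B$ shows that depth $D$ implies
$$\mathbb E[N_t^q]\le B^q\Big(2^{-qD}+\sum_{s=1}^D2^{-q(s-1)}2^{-q(D-s)}\Big)\le n^{2q}(D+1)2^{-qD}. \tag{5}$$

The next lemma increases the depth by one sweep through all scales.

**Lemma 13.** *Let $D\ge0$ and $\Delta,h\ge1$ be integers. Put $w=\lceil(D+\Delta)/r\rceil$ and $A=(q\Delta+2)(\log2)/h$. There are predetermined menus that raise the depth from $D$ to $D+\Delta$ in $(w+\Delta+h)\,T(J_h,A)$ iterations.*

*Proof.* For $p=0,\dots,r-1$ let $b_p=\max\{0,pw-\Delta\}$. Use $\sigma=w+\Delta+h$ stages of length $T(J_h,A)$. In stage $j$ use the menu
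$$\{2^{-(b_p+j)}:\ p=0,\dots,r-1\}.$$
Let $N^{(j)}$ be the error after stage $j$, and let $N^{(0)}$ be the error before the sweep. As before, a stage is bad if it does not contain $J_h$ disjoint covers.

Fix $1\le s\le D+\Delta$. Choose $p$ with $pw<s\le(p+1)w$ and write $b=b_p$. Then $0<s-b\le w+\Delta$, and either $b=0$ or $b\le s-\Delta-1$. In both cases,
$$\mathbb P(N^{(0)}>B2^{-b})\le\tfrac12\,2^{-q(D+\Delta-s)}. \tag{6}$$
Indeed, the probability is zero in the first case, and the second case follows from depth $D$.

Now suppose that $N^{(0)}\le B2^{-b}$ but $N^{(\sigma)}>B2^{-s}$. Let $j\ge0$ be the last index with $N^{(j)}\le B2^{-(b+j)}$. Monotonicity gives $b+j<s$, and hence $j+h<\sigma$. Put $s'=b+j+1\le s$. Two facts follow.

- We have $N^{(0)}\ge N^{(j+1)}>B2^{-s'}$.
- The stages $j+1,\dots,j+h$ are all bad. Each such stage $j'$ consists of $2^{-(b+j')}$-steps and starts with $N\le B2^{-(b+j)}\le J_h2^{-(b+j')}$. If it were not bad, Lemma 3 would contradict the choice of $j$.

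For each fixed $j$ these two events are independent, because the first is decided before the sweep. A union bound over $j$ shows that the case under consideration has probability at most
$$e^{-hA}\sum_{s'\le s}2^{-q(D-s')}\le2^{-q\Delta-2}\cdot2\cdot2^{-q(D-s)}=\tfrac12\,2^{-q(D+\Delta-s)}.$$
Adding (6) proves the lemma. ∎

Apply Lemma 13 repeatedly, starting from $D=0$. While $D<1000$, take $\Delta=h=1$. Afterwards take
$$\Delta=\lfloor D/\log D\rfloor,\qquad h=\lfloor\log_2(D/\log^3D)\rfloor .$$
This defines one infinite sequence of menus.

As $D\to\infty$, we have $A=\Theta(D/\log^2D)$ and $nJ_h=O(D/\log^3D)=o(A)$. Also $w+\Delta+h=(1+o(1))D/r$. The sweep from $D$ to $D+\Delta$ therefore has length
$$(1+o(1))\frac{qD\Delta(\log2)^2}{r\gamma\log D}=(1+o(1))\big(H(D+\Delta)-H(D)\big),\qquad H(D)=\frac{q(D\log2)^2}{2r\gamma\log D}.$$
Summing over the sweeps, the one that reaches depth $D$ ends at time $(1+o(1))H(D)$.

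Since $\Delta=o(D)$, every time $k$ during the next sweep also satisfies $k=(1+o(1))H(D)$, and it has depth $D$. Thus $\log k=(2+o(1))\log D$, and
$$qD\log2=(1+o(1))\sqrt{qr\gamma k\log k}.$$
Substituting this into (5) completes the proof. ∎

## Appendix D. Notation Glossary

| Symbol | Meaning |
|---|---|
| $n,\ m,\ \kappa$ | number of nodes, number of edges, edge connectivity |
| $\gamma$ | $-\log(1-\kappa/m)$, where $\log$ is the natural logarithm |
| $\partial S,\ S_*$ | edges leaving $S$; one side of a minimum cut |
| $z^t,\ N_t$ | $x^t-\bar c\mathbf 1$; the error $\frac12\lVert z^t\rVert_1$ |
| $R,\ q,\ r$ | bound on $N_0$; order of the moment; menu size |
| $B,\ J_h$ | $n^2/2$; $n^22^h$ |
| $T(J,A)$ | block length giving $J$ covers with probability at least $1-e^{-A}$ |
| $\Phi(K)$ | $\sqrt{q\gamma K\log(256K/\gamma)}+q\sqrt{\gamma K}$ |
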